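\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}

\title{Laplace Approximation for Misspecified Covariance Structures Can Require $p^{10}$ Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian learning of a Gaussian covariance graph requires the marginal likelihoods of many candidate structures. Sung and Lee (2021) compute them by Laplace approximation under a spike and slab prior. For a dense structure on $p$ variables and a true covariance matrix with $O(p)$ nonzero entries, their condition on the sample size is $p^{10}\log p=o(n)$, far stronger than the condition $p^4=o(n)$ suggested by recent general theory. We show that the exponent $10$ cannot be lowered when the structure may omit true edges. Whenever $p=o(n)$ and $n=o(p^{10})$, we construct a structure and a true covariance matrix, both depending on $n$, for which the ratio of the marginal likelihood to its Laplace approximation tends to infinity in probability. The true graph has bounded degree, and the true eigenvalues are bounded away from zero and infinity. With probability tending to one, the posterior mode is unique and interior and has a positive definite Hessian. For the family of examples we also find the leading term of the error. We do not prove an upper bound for arbitrary misspecified structures.
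\end{abstract}

\section{Introduction}

A Gaussian covariance graph records which entries of a $p\times p$ covariance matrix may be nonzero. The posterior probability of a graph, or structure, is an integral over the matrices with that zero pattern, and it generally has no closed form. \cite{SL} approximate it by Laplace's method at the conditional posterior mode, and run a Metropolis--Hastings algorithm on the approximate probabilities. Such an algorithm also evaluates misspecified structures, that is, structures that omit true edges. Their Theorem 3.1 places no restriction of this kind on the structure $\Z$. Under regularity conditions on the prior and the truth, it states that the relative error vanishes if
\begin{equation}\label{eq:SL}
(p+\#\Z)^2\sqrt{p(p+s_0)\log p/n}\to0 .
\end{equation}
Here $n$ is the sample size, $\#\Z$ is the number of edges of $\Z$, and $s_0$ bounds the number of true edges. If $s_0\asymp p$ and $\#\Z\asymp p^2$, then \eqref{eq:SL} reads $p^{10}\log p=o(n)$. This is $d^5\log p=o(n)$ in terms of the number of parameters $d=p+\#\Z$.

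The literature suggests that this condition is very wasteful. For precision matrices, \cite{BG} obtained a similar fifth-power condition, and \cite{LM} obtained roughly $d^3=o(n)$ with a different prior. Following \cite{SM}, conditions near $d^3=o(n)$ were proved for regression models by \cite{BDT} and \cite{TR}. \cite{K24} showed that $d^2=o(n)$ suffices under growth conditions, when the derivatives are suitably bounded in the norm defined by the Hessian. \cite{KK} expanded the logarithm of the integral to all orders, up to the threshold $d=o(n)$. Both papers give examples with error of order $d^2/n$, and \cite{BTS} give lower bounds of order $1/n$ for statistical models of fixed dimension. We know of no earlier lower bound for a statistical model that approaches $d^5$.

In this paper, we show that the power of $p$ in \eqref{eq:SL} is needed. If $p=o(n)$ and $n=o(p^{10})$, there are a well-conditioned true covariance matrix of bounded degree and a misspecified structure for which Laplace approximation underestimates the marginal likelihood by a diverging factor. In the central range $p^9\le n=o(p^{10})$, the structure has $d\asymp p^2$ parameters. The approximation is taken at the exact global mode, so the failure is not one of optimization.

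Our starting point is the bivariate seemingly unrelated regressions model, whose likelihood \cite{DR} showed can have several modes. We use a matrix version of it, near a point where modes merge. The main obstacle is that sampling noise tends to remove any degeneracy placed in the population likelihood. Informally, the noise moves the fitted coefficients by $(p/n)^{1/6}$ in spectral norm, which leaves an effective sample size of $n^{1/3}p^{2/3}$. We add a sparse part to the model that cancels the mean effect of this noise, to all orders, along one curve. On that curve the profile likelihood is nearly flat, while the log determinant of the transverse Hessian varies at rate $p^2$. The gap between profiling and integrating out parameters \citep{TK} then gives a logarithmic error of nearly $p^4/(n^{1/3}p^{2/3})=(p^{10}/n)^{1/3}$.

Section \ref{sec:prior} fixes the notation and the prior. Section \ref{sec:main} states the results and gives the construction, and Section \ref{sec:disc} discusses their scope. The proofs are in the appendices.

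\section{Prior and Laplace Approximation}\label{sec:prior}
\subsection{Notations and Preliminaries}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{(q)}$ for the spectral, Frobenius and Schatten $q$-norms. Gradients and Hessians on spaces of matrices refer to $\langle A,B\rangle=\tr(A^tB)$ unless other coordinates are named. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $p$.

We use H\"older's inequality, $|\tr(A_1\cdots A_j)|\le\prod_i\|A_i\|_{(q_i)}$ when $\sum_i1/q_i\ge1$, and the following two known facts.
\begin{itemize}
\item For every even $m\ge4$, there is a $3$-regular graph on $m$ vertices whose Laplacian has spectral gap at least an absolute constant \citep[see][]{HLW}. We call it an expander.
\item Let $\nu_1\propto e^{-U}$ be a probability density on a convex set, with $\nabla^2U\succeq aI$ and $a>0$. Then every smooth positive density $\nu_0$ on that set satisfies the logarithmic Sobolev inequality \citep[see][]{BL}
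\begin{equation}\label{eq:lsi}
\mathrm{KL}(\nu_0\|\nu_1)\le(2a)^{-1}\,\E_{\nu_0}|\nabla\log(\nu_0/\nu_1)|^2 .
\end{equation}
\end{itemize}

\subsection{Prior Setting}

Let $S$ be the matrix of sample second moments of $n$ independent observations from $N_p(0,\Sigma_0)$. We use the prior of \cite{SL}. The entries $\sigma_{ij}$ on the edges of $\Z$ have $N(0,v^2)$ slabs, and the diagonal entries are exponential with rate $\lambda/2$. The matrix is restricted to the set $\mathcal U_\Z(\tau)$ of symmetric matrices with structure $\Z$ and eigenvalues in $[1/\tau,\tau]$. Put
\begin{gather*}
\ell_S(\Sigma)=\log\det\Sigma+\tr(S\Sigma^{-1}),\qquad
\mathrm{pen}(\Sigma)=v^{-2}\sum_{i<j}\sigma_{ij}^2+\lambda\tr\Sigma,
\end{gather*}
and $r=\ell_S+\mathrm{pen}/n$. Let $\Sigma^*$ minimize $r$ over $\mathcal U_\Z(\tau)$, and let $H$ be the Hessian of $r$ at $\Sigma^*$ in the free entries. The integral and its Laplace approximation are
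\[
\cI_\Z=\int_{\mathcal U_\Z(\tau)}e^{-nr(\Sigma)/2}\,d\Sigma,\qquad
\cI^*_\Z=e^{-nr(\Sigma^*)/2}\Big(\frac{4\pi}n\Big)^{(p+\#\Z)/2}(\det H)^{-1/2}.
\]
The exact and approximate posterior weights of $\Z$, equations (11) and (21) of \cite{SL}, are these two numbers multiplied by the same prior factor.

\section{Lower Bound on the Error}\label{sec:main}
\subsection{Error by Laplace Approximation}

Below, $\tau_0$ and $k_0$ are absolute constants, and $v>0$, $\lambda>0$ and $\tau>\tau_0$ are arbitrary and fixed. We call a sequence of pairs $(\Z,\Sigma_0)$, indexed by $n$, \emph{admissible} if the following two conditions hold.
\begin{enumerate}
\item[(a)] For all large $n$, each row of $\Sigma_0$ has at most $C$ nonzero entries, and the eigenvalues of $\Sigma_0$ lie in $[1/\tau_0,\tau_0]$.
\item[(b)] With probability tending to one, $\Sigma^*$ is unique, its eigenvalues lie in $[1/\tau_0,\tau_0]$, and $H$ is positive definite.
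\end{enumerate}
The structure is not required to contain the true graph.

\begin{theorem}\label{thm:lower}
Suppose that $p=o(n)$ and $p^{10}/n\to\infty$. Then there is an admissible sequence $(\Z,\Sigma_0)$ on $p$ variables such that $\cI_\Z/\cI_\Z^*\to\infty$ in probability. For the same data, the empty structure satisfies $\cI_\emptyset/\cI^*_\emptyset\to1$ in probability.
\end{theorem}

The second assertion shows that the posterior odds of two structures are wrong by a diverging factor. Thus no common normalization makes both approximations accurate.

\begin{remark}
Take $p\asymp n^\beta$ with $1/10<\beta<1/2$, $s_0\asymp p$, $\tau>\max(3,\tau_0)$, $\lambda>1/\tau$, and a prior edge probability of order $p^{-2}\log p$. For large $n$, every hypothesis of Theorem 3.1 of \cite{SL} other than \eqref{eq:SL} then holds. The left side of \eqref{eq:SL} is $O(\sqrt{p^{10}\log p/n})$. Hence, for every $\varepsilon>0$, their conclusion becomes false if that side is only required to be $O(n^\varepsilon)$.
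\end{remark}

Theorem \ref{thm:lower} follows from an asymptotic formula for a family with two parameters, an even integer $m\to\infty$ and a scale $\rho>0$. We assume
\begin{enumerate}
\item[\bf(B1)] $m^{5/4}\rho\to0$;
\item[\bf(B2)] $\delta:=\rho^{-3}\sqrt{m/n}\to0$.
\end{enumerate}
These imply $n/m^{17/2}\to\infty$ and $n\rho^4/m^{7/2}\to\infty$.

\begin{theorem}\label{thm:exact}
Assume {\rm(B1)} and {\rm(B2)}. The sequence $(\Z,\Sigma_0)$ of Section \ref{sec:con} has $p=k_0m$ and $\#\Z\asymp p^2$. It is admissible, and
\begin{equation}\label{eq:main}
\log\frac{\cI_\Z}{\cI_\Z^*}=(1+o_p(1))\frac{m^4}{9n\rho^4}+o_p(1).
\end{equation}
\end{theorem}

The main term equals $\frac19\delta^{4/3}(m^{10}/n)^{1/3}$. When $n\ge m^9$, we may let $\delta$ tend to zero arbitrarily slowly. In the other direction, the main term vanishes when $p^{10}=O(n)$. So $p^{10}$ is the exact threshold for this family.

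\subsection{Construction}\label{sec:con}

\paragraph{A compensating polynomial.}
For $\xi\in[0,1]$, let
\[
g_\xi(u,x)=\tfrac14(x^2+u^2)^2+\tfrac12(x^2+u^2)-\xi x,\qquad \psi_\xi(u)=\min_xg_\xi(u,x).
\]
The function $\psi_\xi$ will be the contribution of a singular value $\xi$ of the noise to the profile likelihood. The minimizer $\chi=\chi(\xi,u)$ solves $\chi^3+(1+u^2)\chi=\xi$. It is smooth, and $|\chi|$ and $|\partial_u\chi|$ are at most $\xi$.

Write $w=(s,y)\in\R^2\times\R^3$ and $\bar s=(2^{-1/2},2^{-1/2})$. Let $\arg s$ be the polar angle of $s$, chosen arbitrarily at $s=0$. Define the loop
\[
w_\xi(t)=(\cos t,\ \sin t,\ \chi,\ \chi^2,\ \chi\cos t),\qquad \chi=\chi(\xi,\cos t).
\]
The next lemma gives a polynomial that cancels $\psi_\xi$ exactly on this loop.

\begin{lemma}\label{lem:poly}
There are polynomials $f_\xi$, $\xi\in[0,1]$, and fixed linear forms $l_1,\dots,l_k$ on $\R^5$, the first five being positive multiples of the coordinates, with the following properties.
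\begin{enumerate}
\item[(i)] $f_\xi(w)+\psi_\xi(s_1)\ge c|w-w_\xi(\arg s)|^2$ for all $w$, and the left side vanishes on the loop.
\item[(ii)] For all $\xi,\alpha\in[0,1]$, there are $b_j,\mu_j\in[-C,C]$ such that, up to an additive constant,
\[
f_\xi(w)+\frac\alpha2|s-\bar s|^2=\sum_{j=1}^k\Big\{\frac14(l_j(w)+b_j)^4+\frac{\mu_j}2(l_j(w)+b_j)^2\Big\}.
\]
\end{enumerate}
\end{lemma}

\paragraph{The structure.}
Let $\mathcal D=\{1,\dots,m\}\times\{0,\dots,k\}$. For $s\in\R^2$ and $y=(y^1,\dots,y^m)\in(\R^3)^m$, define $a(s,y)\in\R^{\mathcal D}$ by $a_{i0}=s_1$ and $a_{ij}=l_j(s,y^i)$ for $j\ge1$. These vectors are exactly the solutions of the following linear equations:
\begin{itemize}
\item for each $i$, the $k-4$ equations expressing $a_{i0},a_{i6},\dots,a_{ik}$ in terms of $a_{i1},\dots,a_{i5}$;
\item for each edge $ii'$ of an expander on $\{1,\dots,m\}$, the equations $a_{i1}=a_{i'1}$ and $a_{i2}=a_{i'2}$.
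\end{itemize}
Write them as $Ta=0$, where the rows of $T$ are indexed by a set $\mathcal C$ of size $(k-1)m$. The matrix $T$ has bounded entries, and boundedly many nonzero entries in each row and column. The spectral gap gives
\begin{equation}\label{eq:gap}
\mathrm{dist}(a,\ker T)\le C|Ta|.
\end{equation}

Consider matrices with rows indexed by $\mathcal D\sqcup\mathcal C$ and columns indexed by $\mathcal D\sqcup\mathcal C\sqcup\{1,\dots,m\}$. They have $m_1=2km$ rows and $m_2=m_1+m$ columns. For $G\in\R^{m\times m}$ and $a\in\R^{\mathcal D}$, let $X(G,a)$ have the entry $a_\alpha$ at $(\alpha,\alpha)$ for $\alpha\in\mathcal D$, the entry $G_{ii'}$ at $((i,0),i')$, and zeros elsewhere. Let $\mathcal P_1$ be the space of all $X(G,a)$. Let $\mathcal P_2$ be the space of matrices that vanish at $(e,e)$ for every $e\in\mathcal C$. Put
\[
N(X,Y)=\begin{pmatrix}0&X\\Y^t&0\end{pmatrix},\qquad
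\mathcal P=\{N(X,Y):X\in\mathcal P_1,\ Y\in\mathcal P_2\}.
\]
The space $\mathcal P$ is defined by a zero pattern.

The structure $\Z$ has two groups of vertices, $V_1$ and $V_2$, each of size $p/2=m_1+m_2$, so that $k_0=8k+2$. There are no edges within $V_1$, and $V_2$ is a clique. A vertex $i\in V_2$ is joined to $j\in V_1$ when $(i,j)$ is a free entry of $\mathcal P$.

\paragraph{The true covariance matrix.}
Let $\bar T$ be the $0$--$1$ matrix marking the nonzero entries of $T$. Put $T_1=I_{m_1}+T$ and $T_2=I_{m_2}+\bar T$, where $T$ and $\bar T$ are placed in the block $\mathcal C\times\mathcal D$. Then $T_i^{-1}=2I-T_i$. Define
\[
L=\diag(I_{m_1},T_2),\qquad R=\diag((T_1^t)^{-1},I_{m_2}).
\]

Let $\mathsf G_1,\mathsf G_2$ be independent $m\times2n$ standard Gaussian matrices. Let $\xi_i$ be the expected value of the $i$th singular value of $(n\rho^3)^{-1}\mathsf G_1\mathsf G_2^t$. Since $\E\|\mathsf G_1\mathsf G_2^t\|\le C\sqrt{mn}$, we have $\xi_i\le C\delta\le1$ for large $n$. Take $b_{ij}$ and $\mu_{ij}$ from Lemma \ref{lem:poly}(ii) with $\xi=\xi_i$ and $\alpha=1/m$, and set $b_{i0}=0$ and $\mu_{i0}=1$.

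Let $D$ be the diagonal matrix of order $p/2$ with the entries $\mu_{ij}$ at the positions $\mathcal D$ of the first block, and zeros elsewhere. Put
\[
J_0=N(X(0,b),X(0,b)),\qquad M_0=I-\rho^2D+\rho J_0 .
\]
We define $\Sigma_0$ as the covariance matrix of
\begin{equation}\label{eq:truth}
\mathsf x_{V_1}=R\mathsf u,\qquad \mathsf x_{V_2}=L(M_0\mathsf u+\mathsf e),
\end{equation}
where $\mathsf e$ and $\mathsf u$ are independent standard Gaussian vectors.

The map $(\mathsf e,\mathsf u)\mapsto\mathsf x$ and its inverse have bounded entries, and boundedly many nonzero entries in each row and column. Hence $\Sigma_0$ has bounded degree. Let $\bar\Sigma$ be block diagonal, with the diagonal part of $RR^t$ on $V_1$ and $2LL^t$ on $V_2$. We fix $\tau_0\ge2$ so that the eigenvalues of $\Sigma_0$ and $\bar\Sigma$ lie in $[2/\tau_0,\tau_0/2]$. This gives condition (a).

\subsection{Profile Likelihood}\label{sec:prof}

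Under $\Z$, the matrix $\Gamma$ of regression coefficients of $V_2$ on $V_1$ ranges over $\mathcal P$. The residual is
\[
\mathsf x_{V_2}-\Gamma\mathsf x_{V_1}=L(\mathsf e+M\mathsf u),\qquad M=M_0-L^{-1}\Gamma R .
\]
Let $I+W$ be the matrix of sample second moments of $(\mathsf e,\mathsf u)$, with blocks $W_{11},W_{12},W_{21},W_{22}$ of $W$. Let $Q(\Gamma)=[-\Gamma,I]S[-\Gamma,I]^t$. Since $\det L=1$,
\[
\log\det Q(\Gamma)=\phi_W(M):=\log\det\big([I,M](I+W)[I,M]^t\big).
\]

The space $\mathcal N=L^{-1}\mathcal PR$ consists of the matrices $N(X,Y)$ with $X\in\mathcal P_1$ and $T_1YT_2^t\in\mathcal P_2$. For $X=X(G,a)$ and $e\in\mathcal C$, we have $(T_1XT_2^t)_{ee}=(Ta)_e$. The symmetric members of $\mathcal N$ are therefore the matrices $N(X,X)$ with $X=X(G,a(s,y))$. Call this subspace $\mathcal S$, and let $\mathcal B$ be its orthogonal complement in $\mathcal N$. On $\mathcal N$ we have $|Ta|\le C\|X-Y\|_F$, so \eqref{eq:gap} gives
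\begin{equation}\label{eq:stiff}
\|B\|_F=\mathrm{dist}(B,\mathcal S)\le C\|B-B^t\|_F\qquad(B\in\mathcal B).
\end{equation}

We replace $\Gamma$ by the affine coordinate $\theta=\diag(J,B)$ defined by
\[
M=I-\rho^2D+\rho J+\rho^2B,\qquad J\in J_0+\mathcal S,\quad B\in\mathcal B,
\]
and denote its range by $\Theta$. A point of $\Theta$ is also described by $(G,s,y,B)$, through $J=N(X,X)$ with $X=X(G,b+a(s,y))$. In these terms,
\[
\|\theta-\theta'\|_F^2\asymp\|G-G'\|_F^2+m|s-s'|^2+|y-y'|^2+\|B-B'\|_F^2 .
\]
The rescaled profile objective is
\[
F(\theta)=\rho^{-4}\{\phi_W(M)-\phi_W(I-\rho^2D)\}.
\]

The noise enters $F$ mainly through $\Xi=(2\rho^3)^{-1}(W_{11}-W_{12}+W_{21}-W_{22})$. Given orthogonal $m\times m$ matrices $O_1$ and $O_2$, put
\[
\bar\Xi=O_1\diag(\xi_i)O_2^t,\qquad \Lambda(\theta)=\langle\Xi,J\rangle-\langle\bar\Xi,G\rangle .
\]
Let $\gamma(t)\in\Theta$ be the closed curve
\[
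G=O_1\diag(\chi(\xi_i,\cos t))O_2^t,\qquad (s,y^i)=w_{\xi_i}(t),\qquad B=0 .
\]
The curve and its derivatives of each fixed order are bounded in spectral norm. We call a deterministic sequence $(W,O_1,O_2)$ \emph{typical} if
\begin{equation}\label{eq:typ}
\rho^{-3}\|W\|+\|\nabla\Lambda\|_F+\|\Lambda\circ\gamma\|_{C^2}\to0 .
\end{equation}

\begin{lemma}\label{lem:noise}
Under {\rm(B1)} and {\rm(B2)}, the matrices $O_1,O_2$ can be chosen as functions of the data so that \eqref{eq:typ} holds in probability.
\end{lemma}

Put $u_0=2^{-1/2}$ and $\gamma_u=\gamma(\arccos u)$. Let $\mathcal H$ be the hyperplane of directions in $\Theta$ that leave $s_1$ unchanged. For a constant $\varepsilon_0>0$, define
\[
\Theta_0=\{\gamma_u+z:\ |u-u_0|\le\varepsilon_0,\ z\in\mathcal H,\ \|z\|_F\le\varepsilon_0\}.
\]
This set is bounded in spectral norm and has Frobenius diameter $O(\sqrt m)$.

\begin{prop}\label{prop:F}
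Assume {\rm(B1)} and {\rm(B2)}, and let $\kappa=(1+o(1))n\rho^4/2$. There is an absolute constant $\varepsilon_0>0$ such that the following hold for large $n$ along every typical sequence.
\begin{enumerate}
\item[(i)] $F$ has exactly one critical point $\hat\theta$ in $\Theta_0$, and it is the global minimizer. Moreover, $\nabla^2F(\hat\theta)\succeq(c/m)I$, and $F\ge F(\hat\theta)+c$ outside $\Theta_0$.
\item[(ii)] We have
\[
\log\frac{\int_\Theta e^{-\kappa\{F(\theta)-F(\hat\theta)\}}\,d\theta}{(2\pi/\kappa)^{\dim\Theta/2}\{\det\nabla^2F(\hat\theta)\}^{-1/2}}=(1+o(1))\frac{m^4}{18\kappa}+o(1).
\]
The complement of $\Theta_0$ carries at most a fraction $e^{-c\kappa}$ of the integral.
\end{enumerate}
\end{prop}

\section{Discussion}\label{sec:disc}

Any guarantee for Laplace approximation that covers all covariance structures needs a sample size of at least order $p^{10}$ in the regime $p=o(n)$. This holds even for well-conditioned truths of bounded degree. It is consistent with \cite{K24} and \cite{KK}, because their bounds involve derivatives measured in the Hessian norm, and here the Hessian becomes degenerate as $n$ grows.

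The example also locates a gap in the published upper bound. Lemma A.1 of \cite{SL} places $\Sigma^*$ near $\Sigma_0$, which cannot hold when $\Z$ omits an edge of fixed strength. In our example $\|\Sigma^*-\bar\Sigma\|\to0$ in probability, and $2S-\Sigma^*$ has a principal submatrix tending to the indefinite matrix $\left(\begin{smallmatrix}1&2\\2&2\end{smallmatrix}\right)$. The mode thus lies outside the region $\{\Sigma\prec2S\}$ on which the likelihood is known to be concave \citep{ZUR}. Our proofs do not use their upper bound, and we leave open whether \eqref{eq:SL} suffices for every misspecified structure with an interior mode.

Our result is a worst-case statement. The true matrix is tuned to $n$, and the structure fits it poorly. We make no claim about the graph selected by the median probability or maximum a posteriori rule.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:exact}}

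We first treat the flat prior on all positive definite matrices with structure $\Z$.

\begin{lemma}\label{lem:flat}
Assume {\rm(B1)} and {\rm(B2)}, and let $S$ correspond through \eqref{eq:truth} to a typical sequence. The following hold for large $n$.
\begin{enumerate}
\item[(i)] $\ell_S$ has a unique minimizer $\hat\Sigma$, and it is the only critical point with $\theta\in\Theta_0$. Also $\nabla^2\ell_S(\hat\Sigma)\succeq(c\rho^2/m)I$.
\item[(ii)] If $\ell_S(\Sigma)\le\ell_S(\hat\Sigma)+o(\rho^4)$, then $\theta\in\Theta_0$ and $\|\Sigma-\bar\Sigma\|\to0$.
\item[(iii)] The logarithm of the ratio of $\int e^{-n\ell_S/2}d\Sigma$ to its Laplace approximation is $(1+o(1))m^4/(9n\rho^4)+o(1)$.
\item[(iv)] Under the density proportional to $e^{-n\ell_S/2}$, the event $\|\Sigma-\hat\Sigma\|_F>Cp^{-1/2}$ has probability at most $e^{-p^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every positive definite matrix with structure $\Z$ can be written uniquely as
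\[
\Sigma=\begin{pmatrix}\Delta&\Delta\Gamma^t\\ \Gamma\Delta&Q^{1/2}\Phi Q^{1/2}+\Gamma\Delta\Gamma^t\end{pmatrix},\qquad Q=Q(\Gamma),
\]
with $\Delta=\diag(\Delta_j)\succ0$, $\Gamma\in\mathcal P$ and $\Phi\succ0$. In these coordinates,
\begin{equation}\label{eq:split}
\ell_S=\sum_{j\in V_1}\Big(\log\Delta_j+\frac{S_{jj}}{\Delta_j}\Big)+\big(\log\det\Phi+\tr\Phi^{-1}\big)+\rho^4F(\theta)+\mathrm{const}.
\end{equation}
With $p'=p/2$, the Jacobian is $\prod_j\Delta_j^{\deg j}(\det Q)^{(p'+1)/2}$.

The first two terms of \eqref{eq:split} have the unique critical point $\Delta_j=S_{jj}$, $\Phi=I$, which is their minimizer, and their Hessian there is at least $cI$. On $\Theta_0$ we have $\|\Gamma\|=O(\rho)$ and $\|Q-2LL^t\|\to0$. At the minimizer, the differential of the parametrization satisfies $\|d\Sigma\|_F\le C(\|d\Delta\|_F+\|d\Phi\|_F+\rho\|d\theta\|_F)$. Thus (i) and (ii) follow from Proposition \ref{prop:F}(i).

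The Laplace approximation is unchanged by a change of variables if the Jacobian is evaluated at the minimizer. So the ratio in (iii) factorizes over $\Delta$, $\Phi$ and $\theta$. With $n'=n/2$, the first two kinds of integral are, after rescaling $\Delta_j$ by $S_{jj}$,
\begin{align*}
\int_0^\infty x^{\deg j}e^{-n'(\log x+1/x)}\,dx&=(n')^{-(n'-\deg j-1)}\,\mathsf\Gamma(n'-\deg j-1),\\
\int e^{-n'(\log\det\Phi+\tr\Phi^{-1})}\,d\Phi&=(n')^{-p'(n'-\frac{p'+1}2)}\pi^{\frac{p'(p'-1)}4}\prod_{i=1}^{p'}\mathsf\Gamma\Big(n'-\frac{p'+i}2\Big),
\end{align*}
where $\mathsf\Gamma$ is the gamma function. Stirling's formula gives
\[
\mathsf\Gamma(n'-x)=\sqrt{2\pi}\,(n')^{n'-x-1/2}e^{-n'+O(p^2/n)}\qquad(0\le x\le p).
\]
These factors therefore agree with their Laplace approximations up to $e^{O(p^3/n)}$ in total. The integral over $\theta$ is that of Proposition \ref{prop:F}(ii) with $\kappa=(n-p'-1)\rho^4/2$. Replacing $\kappa$ by $n\rho^4/2$ in its Gaussian factor costs another $e^{O(p^3/n)}$. Since $p^3/n\to0$, we obtain (iii).

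For (iv), note that $nS_{jj}/\Delta_j$ is chi-squared and $n\Phi^{-1}$ is standard Wishart, each with $n-O(p)$ degrees of freedom. Except with probability $Cpe^{-cn/p^2}+e^{-c\kappa}\le e^{-p^2}$, we have $\max_j|\Delta_j-S_{jj}|\le1/p$, $\|\Phi-I\|\le1/p$ and $\theta\in\Theta_0$. On this event, $\|\Sigma-\hat\Sigma\|_F\le C(p^{-1/2}+\rho\sqrt m)\le Cp^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The function $S\mapsto\min_{\mathcal U_\Z(\tau)}r$ is concave, and the inverse of each minimizer is a supergradient. A concave function is differentiable almost everywhere, and $S$ has a density. Hence $\Sigma^*$ is almost surely unique.

By Lemma \ref{lem:noise}, the left side of \eqref{eq:typ} is bounded by a deterministic null sequence with probability tending to one. It therefore suffices to argue along an arbitrary typical sequence.

Lemma \ref{lem:flat}(ii) gives $\hat\Sigma\in\mathcal U_\Z(\tau)$, and $0\le\mathrm{pen}\le Cp$ on this set. So $\ell_S(\Sigma^*)\le\ell_S(\hat\Sigma)+Cp/n$, where $p/n=o(\rho^4)$. Applying Lemma \ref{lem:flat}(ii) again, the coordinate $\theta^*$ of $\Sigma^*$ lies in $\Theta_0$, and $\|\Sigma^*-\bar\Sigma\|\to0$. In particular, the eigenvalues of $\Sigma^*$ lie in $[1/\tau_0,\tau_0]$, and $\Sigma^*$ is a critical point of $r$.

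We now absorb the gradient of the penalty into the data. Let
\[
S'=S-n^{-1}\Sigma^*\,\nabla\mathrm{pen}(\Sigma^*)\,\Sigma^* .
\]
Then $\|S'-S\|\le C/n$. The corresponding $W'$ and $\Xi'$ satisfy $\|W'-W\|\le C/n$ and $\|\Xi'-\Xi\|_{(1)}\le Cm/(n\rho^3)\to0$. Thus $(W',O_1,O_2)$ is typical, with the same set $\Theta_0$. Since $\nabla\ell_{S'}(\Sigma^*)=\nabla r(\Sigma^*)$, Lemma \ref{lem:flat}(i) shows that $\Sigma^*$ is the minimizer of $\ell_{S'}$.

The function $\Pi=n(r-\ell_{S'})=\mathrm{pen}+n\tr\{(S-S')\Sigma^{-1}\}$ has zero gradient at $\Sigma^*$. Its Hessian is bounded by $C$ on the convex set $\mathcal U_\Z(\tau)$. By Lemma \ref{lem:flat}(i), $H$ is positive definite, and the log determinants of the Hessians of $r$ and $\ell_{S'}$ at $\Sigma^*$ differ by $O(m^3/(n\rho^2))=o(1)$. Moreover,
\[
|\Pi(\Sigma)-\Pi(\Sigma^*)|\le C\|\Sigma-\Sigma^*\|_F^2\le Cp\qquad(\Sigma\in\mathcal U_\Z(\tau)).
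\]
Lemma \ref{lem:flat}(iv) now gives $\cI_\Z=(1+o(1))e^{-\Pi(\Sigma^*)/2}\int e^{-n\ell_{S'}/2}d\Sigma$. The two Laplace approximations satisfy the same relation, so \eqref{eq:main} follows from Lemma \ref{lem:flat}(iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $m$ be the largest even integer not exceeding $\min(p/k_0,n^{1/9})$. Put $\omega=(m^{10}/n)^{1/24}$ and $\rho=\omega(m/n)^{1/6}$. Then $\omega\to\infty$ and $\omega\le m^{1/24}$, and
\[
m^{5/4}\rho\le m^{-1/24},\qquad\delta=\omega^{-3},\qquad m^4/(n\rho^4)=\omega^4 .
\]
Theorem \ref{thm:exact} gives an admissible sequence on $k_0m$ variables whose ratio diverges.

Add $p-k_0m$ independent variables of variance one as isolated vertices. Both $\cI_\Z$ and $\cI^*_\Z$ factorize. With probability tending to one, all $S_{jj}$ lie in a fixed compact subset of $(1/\tau,\tau)$. Each isolated vertex then contributes a one-dimensional integral with a unique nondegenerate mode $S_{jj}+O(1/n)$ and relative Laplace error $O(1/n)$, uniformly in $j$. So admissibility is preserved, and the ratio changes by $e^{O(p/n)}\to1$. The same argument applies to all $p$ vertices of the empty structure.
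\end{proof}

\section{Proof of Proposition \ref{prop:F}}

Throughout this section we assume (B1) and (B2) and work along a typical sequence.

We have $\phi_W(I+E)=\frac p2\log2+\tr\log(I+\mathcal K)$, where $\mathcal K$ is a fixed polynomial without constant term in $E$, $E^t$ and the blocks of $W$. When these matrices have small spectral norm, $\phi_W$ is therefore a convergent series of traces of words in them. The absolute values of the coefficients of the words of length $j$ sum to at most $C^j$.

Substitute $E=\rho J+\rho^2(B-D)$. Give weight $1$ to the letter $J$, weight $2$ to $B$, $B^t$ and $D$, and weight $3$ to the blocks of $\rho^{-3}W$. A word of weight $j$ enters $F$ with the factor $\rho^{j-4}$. Let $\mathcal E$ be the part of $F$ formed by the words of weight at least five.

\begin{lemma}\label{lem:exp}
Where the series converges,
\begin{equation}\label{eq:dec}
F=F_0+\tfrac12|s-\bar s|^2-\Lambda+\mathcal E+\mathrm{const},
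\end{equation}
where
\begin{align*}
F_0={}&\tfrac14\tr(GG^t+s_1^2I)^2+\tfrac12\tr(GG^t+s_1^2I)-\langle\bar\Xi,G\rangle\\
&+\sum_if_{\xi_i}(s,y^i)+\tfrac18\|B-B^t\|_F^2 .
\end{align*}
For all $t$ and all $\theta\in\Theta$,
\begin{equation}\label{eq:valley}
F_0(\gamma(t))=0,\qquad F_0(\theta)\ge c\|\theta-\gamma(\arg s)\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
We list the terms of weight at most four that depend on $\theta$. We write $\phi_0$ for $\phi_W$ at $W=0$.
\begin{itemize}
\item The words in $J$ alone give $\tr\log(I+\rho J+\rho^2J^2/2)$. We have $\log(1+x+x^2/2)=x-x^3/6+x^4/8+\cdots$, and odd powers of $J$ have trace zero. This leaves $\frac18\rho^4\tr J^4$.
\item The gradient $\nabla\phi_0(M)=2(I+MM^t)^{-1}M$ equals $I-\rho^2J^2/2+\cdots$ at $M=I+\rho J$. The matrices $I$ and $J^2$ are block diagonal, and hence orthogonal to $B$. So the terms linear in $B-D$ give $\frac12\rho^4\tr(DJ^2)$ and a constant.
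\item The quadratic part of $\phi_0(I+E)$ is $\frac12\|E\|_F^2-\frac18\|E+E^t\|_F^2=\frac18\|E-E^t\|_F^2$. So the terms quadratic in $B-D$ give $\frac18\rho^4\|B-B^t\|_F^2$.
\item The part of $\phi_W(I+E)$ that is bilinear in $E$ and $W$ is
\[
\langle E,W_{12}+W_{22}\rangle-\tfrac12\langle E,W_{11}+W_{12}+W_{21}+W_{22}\rangle=-\rho^3\langle\Xi,E\rangle .
\]
It gives $-\rho^4\langle\Xi,J\rangle$.
\end{itemize}
For $J=N(X,X)$, the matrix $XX^t$ is block diagonal. Its nonzero blocks are $GG^t+s_1^2I$ and the scalars $(l_j(s,y^i)+b_{ij})^2$. Since $\tr J^4=2\tr(XX^t)^2$, Lemma \ref{lem:poly}(ii) gives \eqref{eq:dec}.

The first line of $F_0$ is $1$-strongly convex in $G$, with gradient $GG^tG+(1+s_1^2)G-\bar\Xi$. Its minimizer is $G(s_1)=O_1\diag(\chi(\xi_i,s_1))O_2^t$, and its minimum is $\sum_i\psi_{\xi_i}(s_1)$. Also $\|G(s_1)-G(\cos t)\|_F\le\sqrt m\,|s_1-\cos t|$. Now \eqref{eq:valley} follows from Lemma \ref{lem:poly}(i) and \eqref{eq:stiff}.
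\end{proof}

The next lemma rules out competing minima anywhere in $\Theta$. Put $\theta_0=\gamma(\pi/4)$.

\begin{lemma}\label{lem:loc}
Uniformly over $\theta\in\Theta$ with $F(\theta)\le F(\theta_0)+1$,
\[
F(\theta)-F(\theta_0)\ge c\|\theta-\gamma(\arg s)\|_F^2+\tfrac12|s-\bar s|^2-o(1).
\]
\end{lemma}

\begin{proof}
Write $N=\rho J+\rho^2B=N(X,Y)$, $N_\pm=(N\pm N^t)/2$ and $\varphi(N)=\phi_0(I+N)-\phi_0(I)$. The expansion gives $F(\theta_0)=O(m)$, so $F(\theta)\le Cm$.

\emph{Step 1: $\|N\|\to0$.} For every $M$, we have $\|\nabla\phi_0(M)\|\le1$ and $|\phi_W(M)-\phi_0(M)|\le p\|W\|$. Hence $\varphi(N)\le Cm\rho^2$.

Let $U=[I,I+N]$, $\Upsilon=\diag(I_{m_1},-I_{m_2})$ and $O=\left(\begin{smallmatrix}0&\Upsilon\\ \Upsilon&0\end{smallmatrix}\right)$. The matrix $O$ is orthogonal. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give
\begin{align*}
\det(UU^t)\ge|\det(UOU^t)|&=\left|\det\begin{pmatrix}2I&Y-X\\(Y-X)^t&-2I\end{pmatrix}\right|\\
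&\ge2^{p/2}\big(1+\tfrac14\|X-Y\|_F^2\big).
\end{align*}
Thus $\varphi(N)\ge\log(1+\frac12\|N_-\|_F^2)$, and so $\|N_-\|_F\le C\rho\sqrt m$. The spectrum of $N_+$ is symmetric about zero, and $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4$. Therefore
\[
\tfrac12\tr\log(I+N_+^4/4)=\varphi(N_+)\le\varphi(N)+\|N_-\|_{(1)}\le Cm\rho\to0,
\]
which proves the claim.

\emph{Step 2: Schatten bounds.} The function $\varphi$ is even on $\mathcal N$, because $-N=\Upsilon N\Upsilon$. Its quadratic part is $\frac12\|N_-\|_F^2$, and its quartic part equals $\frac18\|N_+\|_{(4)}^4$ when $N_-=0$. Hence
\begin{align*}
\varphi(N)&\ge\tfrac12\|N_-\|_F^2+\tfrac18\|N_+\|_{(4)}^4-C\|N_-\|_{(4)}\|N\|_{(4)}^3-C\|N\|^2\|N\|_{(4)}^4\\
&\ge c\big(\|N_-\|_F^2+\|N\|_{(4)}^4\big).
\end{align*}
The second line uses Young's inequality, Step 1, and $\|N_-\|_{(4)}^4\le\|N\|^2\|N_-\|_F^2$.

Each word in $\rho^4F-\varphi(N)$ contains a letter from $\{N,N^t\}$, and also $\rho^2D$ or a block of $W$. A word with exactly one letter from $\{N,N^t\}$ and no block of $W$ has trace zero, since $N$ has zero diagonal. It follows that
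\begin{align*}
|\rho^4F-\varphi(N)|&\le C\rho^3\|N\|_{(1)}+C\rho^2\|N\|_F^2\\
&\le C\rho^3m^{3/4}\|N\|_{(4)}+C\rho^2m^{1/2}\|N\|_{(4)}^2 .
\end{align*}
Young's inequality now gives $\|N_-\|_F^2+\|N\|_{(4)}^4\le Cm\rho^4$. By \eqref{eq:stiff}, $\|B\|_F\le Cm^{1/2}$, and then $\|J\|_{(4)}\le Cm^{1/4}$.

\emph{Step 3: the remainder.} By Step 2, each letter of weight $i$ has Schatten $(4/i)$-norm at most $Cm^{i/4}$. H\"older's inequality and (B1) give
\[
|\mathcal E(\theta)|\le\sum_{j\ge5}\rho^{j-4}(Cm^{1/4})^j\le C\rho m^{5/4}\to0 .
\]
The same bound holds at $\theta_0$. By \eqref{eq:typ}, $|\Lambda(\theta)|\le o(1)\{1+\|\theta-\gamma(\arg s)\|_F\}$. The lemma follows from \eqref{eq:dec} and \eqref{eq:valley}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:F}]
\emph{Step 1: derivatives.} On a set of $\theta$ that is bounded in spectral norm, termwise differentiation and H\"older's inequality give
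\begin{equation}\label{eq:holder}
|\nabla^j\mathcal E[\theta_1,\dots,\theta_j]|\le C\rho\prod_i\|\theta_i\|_{(q_i)}\qquad\Big(1\le j\le4,\ \sum_i1/q_i=1\Big).
\end{equation}
The function $\frac12|s-\bar s|^2$ satisfies the same bound with $1/m$ in place of $\rho$. Indeed, each coordinate of $s$ is an affine function of $\theta$ whose linear part is given by a matrix of spectral norm $O(1/m)$. The functions $F$ and $F_0$ satisfy the bound with $1$ in place of $\rho$.

Put $\tilde F(u,z)=F(\gamma_u+z)$ on $\Theta_0$. The coordinates $(u,z)$ have constant Jacobian, because $s_1=u$. We have
\begin{equation}\label{eq:L1}
|\partial_u^i\nabla_z^j\tilde F[z_1,\dots,z_j]|\le C\|z_1\|_F\|z_2\|_F\prod_{l>2}\|z_l\|\qquad(j\ge2,\ i+j\le4).
\end{equation}
By \eqref{eq:valley}, both $F_0$ and $\nabla F_0$ vanish along $\gamma$. Using \eqref{eq:dec}, \eqref{eq:typ}, \eqref{eq:holder} and $\rho m\to0$, we obtain, as functions of $u$,
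\begin{align}
\tilde F(u,0)&=\mathrm{const}+\mathcal V_0(u)+o(1)&&\text{in }C^2,\label{eq:L2}\\
\nabla_z\tilde F(u,0)&=o(1)&&\text{in }C^2,\text{ for the Frobenius norm},\label{eq:L3}\\
\nabla_z^2\tilde F(u,0)&=A_0(u)+o(1)&&\text{in }C^1,\text{ for the operator norm}.\label{eq:L4}
\end{align}
Here $A_0(u)$ is the Hessian of $F_0$ at $\gamma_u$, restricted to $\mathcal H$, and $\mathcal V_0(u)=1-(u+\sqrt{1-u^2})/\sqrt2$. Note that $\mathcal V_0'(u_0)=0$ and $\mathcal V_0''(u_0)=2$.

\emph{Step 2: the minimizer.} Let $\theta=\gamma_u+z$ have $s$ near $\bar s$, and let $t=\arg s$. Then
\[
\|\gamma(t)-\gamma_u\|_F\le C\sqrt m\,|\cos t-u|\le C\|\theta-\gamma(t)\|_F,
\]
and hence
\begin{equation}\label{eq:z}
\|z\|_F\le C\|\theta-\gamma(\arg s)\|_F .
\end{equation}
With \eqref{eq:valley}, this gives $A_0\succeq cI$. By \eqref{eq:L1} and \eqref{eq:L4}, we can fix $\varepsilon_0$ so that $\nabla_z^2\tilde F\succeq cI$ on $\Theta_0$.

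By \eqref{eq:L3}, the minimizer $z(u)$ of $\tilde F(u,\cdot)$ satisfies $\|z(u)\|_F=o(1)$. Then \eqref{eq:L1} and \eqref{eq:L3} give
\[
\partial_u\nabla_z\tilde F(u,z(u))=o(1),\qquad \partial_u^i\tilde F(u,z(u))=\partial_u^i\tilde F(u,0)+o(1)\quad(i\le2).
\]
Implicit differentiation gives $\|z'(u)\|_F=o(1)$. So, by \eqref{eq:L2},
\[
\mathcal V(u):=\tilde F(u,z(u))=\mathrm{const}+\mathcal V_0(u)+o(1)\quad\text{in }C^2 .
\]
Thus $F$ has exactly one critical point in $\Theta_0$, namely $\hat\theta=\gamma_{\hat u}+z(\hat u)$ with $\hat u\to u_0$. It minimizes $F$ on $\Theta_0$.

Put $A(u)=\nabla_z^2\tilde F(u,z(u))$. The Hessian of $\tilde F$ at the minimizer is at least $cI$, and its determinant is $\mathcal V''(\hat u)\det A(\hat u)$. Since $\|\partial_u\gamma_u\|_F\le C\sqrt m$, we get $\nabla^2F(\hat\theta)\succeq(c/m)I$. Finally, Lemma \ref{lem:loc} and \eqref{eq:z} show that $F\ge F(\hat\theta)+c$ outside
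\[
\Theta_1=\{\gamma_u+z:\ |u-u_0|\le\varepsilon_0,\ \|z-z(u)\|_F\le\varepsilon_0/2\}\subset\Theta_0 .
\]
This proves (i).

\emph{Step 3: the transverse determinant.} By \eqref{eq:L1}, \eqref{eq:L4} and Step 2, $A=A_0+o(1)$ in $C^1$. The operator $A_0$ is block diagonal, with blocks for $G$, for $(s_2,y)$ and for $B$. The last block does not depend on $u$. The middle block has dimension $3m+1$ and a bounded derivative. Along $\gamma_u$, both $\|G\|$ and $\|\partial_uG\|$ are $O(\delta)$. So, in the coordinates $G$, the first block is $(1+u^2)I_{m^2}+O(\delta^2)$ in $C^1$. Since $\dim\mathcal H=O(m^2)$, the function $h=\frac12\log\det A$ satisfies
\begin{equation}\label{eq:h}
h'(u)=\tfrac12\tr(A^{-1}A')=m^2\Big\{\frac u{1+u^2}+o(1)\Big\}
\end{equation}
uniformly in $u$.

\emph{Step 4: the transverse integral.} We compare with a Gaussian by means of \eqref{eq:lsi}, a method used for Laplace approximations of posteriors by \cite{KGB}. Fix $u$, and on the ball $\|z\|_F\le\varepsilon_0/2$ put
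\[
\mathcal T(z)=\tilde F(u,z(u)+z)-\mathcal V(u)-\tfrac12\langle z,A(u)z\rangle .
\]
By \eqref{eq:L1},
\[
\|\nabla\mathcal T(z)\|_F^2+|\mathcal T(z)+\mathcal T(-z)|\le C\|z\|^2\|z\|_F^2 .
\]
The Gaussian law $N(0,(\kappa A)^{-1})$ on $\mathcal H$ has covariance at most $(C/\kappa)I$. Hence $\E\|z\|_F^4\le Cm^4/\kappa^2$, and the usual net argument gives $\E\|z\|^4\le Cm^2/\kappa^2$. In particular, the ball has probability $1-o(1)$.

Let $\nu_0$ be this law conditioned on the ball, and let $\nu_1\propto e^{-\kappa\mathcal T}\nu_0$. Then $\E_{\nu_0}\|z\|^2\|z\|_F^2\le Cm^3/\kappa^2$, and
\[
\log\E_{\nu_0}e^{-\kappa\mathcal T}=-\kappa\,\E_{\nu_0}\mathcal T+\mathrm{KL}(\nu_0\|\nu_1).
\]
The first term is $O(m^3/\kappa)$ by the symmetry of $\nu_0$. The second is at most $C\kappa\,\E_{\nu_0}\|\nabla\mathcal T\|_F^2=O(m^3/\kappa)$, by \eqref{eq:lsi} with $a=c\kappa$. Since $m^3/\kappa\to0$, uniformly in $u$,
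\begin{equation}\label{eq:trans}
\int_{\|z-z(u)\|_F\le\varepsilon_0/2}e^{-\kappa\tilde F(u,z)}\,dz=(2\pi/\kappa)^{\dim\mathcal H/2}\,e^{-\kappa\mathcal V(u)-h(u)+o(1)} .
\end{equation}

\emph{Step 5: the integral along the curve.} By \eqref{eq:trans} and $\mathcal V''(\hat u)\to2$, the contribution of $\Theta_1$ to the ratio in (ii) is
\[
(1+o(1))\sqrt{\frac\kappa\pi}\int_{|u-u_0|\le\varepsilon_0}e^{-\kappa\{\mathcal V(u)-\mathcal V(\hat u)\}-\{h(u)-h(\hat u)\}}\,du .
\]
Put $x=u-\hat u$. For $|x|>\kappa^{-1/3}$, the exponent is at most $-c\kappa x^2$, because $m^2=o(\kappa^{2/3})$. This range contributes $o(1)$. For $|x|\le\kappa^{-1/3}$, \eqref{eq:h} shows that the exponent is
\[
-\kappa x^2-\frac{\sqrt2}3m^2x+o\Big(\kappa x^2+\frac{m^4}\kappa\Big)
\]
uniformly in $x$. Here we used $m^2|x|\le\kappa x^2+m^4/\kappa$. The center of this Gaussian is $O(m^2/\kappa)=o(\kappa^{-1/3})$. Completing the square shows that the logarithm of the contribution of $\Theta_1$ is $(1+o(1))m^4/(18\kappa)+o(1)$.

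\emph{Step 6: the tail.} For all $\theta$,
\[
\rho^4\{F(\theta)-F(\hat\theta)\}\ge\log(1+\|M\|_F^2)-Cp .
\]
Also $\dim\Theta\le p^2/4$ and $\kappa/2\ge p^2\rho^4$. Splitting the exponent in half and changing variables from $\theta$ to $M$ gives
\[
\int_{\Theta\setminus\Theta_1}e^{-\kappa\{F-F(\hat\theta)\}}d\theta\le e^{-c\kappa/2}\int_\Theta e^{-p^2\rho^4\{F-F(\hat\theta)\}}d\theta\le e^{-c\kappa/2+Cp^3}\rho^{-p^2}.
\]
The denominator in (ii) is at least $(C\kappa)^{-p^2}$, since $\nabla^2F(\hat\theta)\preceq CI$. We have $1/\rho\le\kappa$ for large $n$, and $\kappa/m^{7/2}\to\infty$. So the complement of $\Theta_1$ contributes at most $e^{-c\kappa}$ to the ratio, with a smaller $c$. This proves (ii).
\end{proof}

\section{Proofs of Auxiliary Results}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Write $y=(y_1,y_2,y_3)$, and define
\begin{gather*}
P_0=|w|^2-\xi y_1-1,\qquad P_1=|s|^2-1,\qquad P_2=y_2-y_1^2,\\
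P_3=y_3-s_1y_1,\qquad P_4=y_1y_2+s_1y_3+y_1-\xi .
\end{gather*}
The common zero set of $P_1,\dots,P_4$ is the loop. Their gradients are independent on it, since $P_1$ depends only on $s$ and
\[
\det\frac{\partial(P_2,P_3,P_4)}{\partial y}=1+s_1^2+3\chi^2 .
\]
The polynomial $P_0$ also vanishes on the loop, because $\chi^2+\chi^4+s_1^2\chi^2=\xi\chi$.

Let $\varrho$ be the distance from $w$ to the loop. Compactness and the quadratic growth of $P_0$ give $\sum_{j=0}^4P_j^2\ge c(\varrho^2+\varrho^4)$, uniformly in $\xi$. The function $g_\xi(s_1,y_1)-\psi_\xi(s_1)$ is smooth and nonnegative, vanishes on the loop, and grows at most quartically. It is therefore at most $C(\varrho^2+\varrho^4)$. For a large constant $K$, put
\[
f_\xi=K^2P_0^2+K\sum_{j=1}^4P_j^2-g_\xi(s_1,y_1).
\]
Then $f_\xi+\psi_\xi\ge\varrho^2$, and both sides vanish on the loop. If $w_\xi(t')$ is a nearest point to $w$, then the points of the unit circle at the angles $t'$ and $\arg s$ are both within $\varrho$ of $s$. Hence $|w-w_\xi(\arg s)|\le C\varrho$, which proves (i).

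For (ii), we use a classical argument behind Hilbert's identities \citep[see][]{R}. The form $|w|^4$ is a positive multiple of the average of $\langle e,w\rangle^4$ over unit vectors $e$, and these fourth powers span all quartic forms. So a nonzero linear functional that is nonnegative on all fourth powers is strictly positive at $|w|^4$. It follows that $|w|^4$ is an interior point of the cone of sums of fourth powers of linear forms.

The quartic part of $f_\xi$ does not depend on $\xi$ and equals $K^2|w|^4+O(K)$. For large $K$ it is also an interior point. Choose a finite family of linear forms that contains the coordinates, and whose $i$th powers span the forms of degree $i$ for $i=1,2,3$. Subtracting a small multiple of the sum of their fourth powers leaves a point of the cone. We can thus write the quartic part as $\frac12\sum_{j\le k/2}l_j^4$, where the $l_j$ include positive multiples of this family.

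For $j\le k/2$, put $l_{j+k/2}=l_j$, $b_j=b_j'+1$ and $b_{j+k/2}=b_j'-1$. The cubic part of $\frac14\sum_{j\le k}(l_j+b_j)^4$ is $2\sum_{j\le k/2}b_j'l_j^3$, and we choose bounded $b_j'$ to match the cubic part of $f_\xi$. What remains to be matched has degree at most two and bounded coefficients. Modulo constants, $l_j$ and $l_j^2$ are combinations of $(l_j+b_j'\pm1)^2$ with bounded coefficients. This gives the $\mu_j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
The standard bound for Wishart matrices gives $\|W\|=O_p(\sqrt{m/n})=O_p(\delta\rho^3)$.

The matrix $\rho^3\Xi$ is the sample mean of $(\mathsf e+\mathsf u)(\mathsf e-\mathsf u)^t/2$. The vectors $(\mathsf e\pm\mathsf u)/\sqrt2$ are independent and standard Gaussian. Consequently,
\[
\langle\Xi,J\rangle=\langle\Xi_G,G\rangle+\langle\zeta,b+a(s,y)\rangle,
\]
where $\Xi_G$ has the law of $(n\rho^3)^{-1}\mathsf G_1\mathsf G_2^t$, and $\zeta\in\R^{\mathcal D}$ has independent centered entries of variance $2\delta^2/m$. Choose $O_1$ and $O_2$ from a singular value decomposition $\Xi_G=O_1\diag(\hat\xi_i)O_2^t$. By construction, $\E\hat\xi_i=\xi_i$.

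The vector of ordered singular values is $1$-Lipschitz for the Frobenius norm. For a unit vector $x$, the Gaussian Poincar\'e inequality therefore gives
\[
\mathrm{Var}\Big(\sum_ix_i\hat\xi_i\Big)\le(n\rho^3)^{-2}\,\E\big(\|\mathsf G_1\|^2+\|\mathsf G_2\|^2\big)\le C\delta^2/m .
\]
It follows that
\[
\E\|\nabla\Lambda\|_F^2\le C\,\E\Big\{\sum_i(\hat\xi_i-\xi_i)^2+|\zeta|^2\Big\}\le C\delta^2 .
\]
Let $a(t)$ be the value of $a(s,y)$ at $\gamma(t)$. Then
\[
\Lambda(\gamma(t))=\sum_i(\hat\xi_i-\xi_i)\,\chi(\xi_i,\cos t)+\langle\zeta,b+a(t)\rangle .
\]
The $O(m)$ coefficients of the centered variables here are deterministic, and they and their first three derivatives in $t$ are bounded. So $\Lambda(\gamma(t))$ and its first three derivatives have second moments at most $C\delta^2$. Sobolev's inequality on the circle gives $\E\|\Lambda\circ\gamma\|_{C^2}^2\le C\delta^2$. The lemma follows from (B2).
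\end{proof}

\end{document}
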